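# MULTI-ANCHOR LOT RECOVERY: FROM ENDPOINT WEIGHTS TO ONE CONVEXITY INEQUALITY

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-anchor linearized optimal transport (MALOT) estimates the Wasserstein distance by averaging squared coordinate separations over $K$ references. Its main guarantee bounds the error by $2\sqrt{h^2+\tau\log K}$, where $h$ is the covering radius and $\tau$ the temperature, with a finer bound for each pair. The existing proof passes from the error to a mean reference cost and controls that cost through the entropy of the weights. We replace this chain by one application of Jensen's inequality. A convex function of the squared separation is chosen so that the softmax weights cancel it term by term, and the theorem follows by counting terms. The argument gives the pairwise and uniform bounds with unchanged constants, for finite plans and Brenier maps, at every temperature including zero. The same cancellation proves the companion theorem for the multi-anchor Riemannian metric.

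## 1 Introduction

Linearized optimal transport (LOT) compares distributions through their displacements from a common reference (Wang et al., 2013). The comparison can deteriorate when both distributions are far from that reference. Anonymous (2026) introduced MALOT, which uses several references, called anchors, and favors those near either member of the pair. The main result of that paper, its Theorem 2, shows that MALOT recovers the Wasserstein distance up to an explicit additive error, with no smoothness assumption.

The error of one anchor is well understood. It is at most twice the distance from the anchor to the nearer endpoint. This consequence of the triangle inequality underlies beacon triangulation (Kleinberg et al., 2009), and versions hold for glued transport plans (Mialon et al., 2021, Lemma 3.1) and linearized graph transport (Nguyen et al., 2026, Theorem 6). The last two works also use several references, through equal-weight concatenation and selection of the smallest separation, respectively. For MALOT, the task is to carry the one-anchor bound through a softmax-weighted root mean square. The only proof we know, that of Anonymous (2026), uses a norm inequality in $\mathbb R^K$, a splitting of the resulting cost between the endpoints, a free-energy identity and the maximum-entropy bound.

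We do this in a single step. The weight of an anchor decays exponentially in its squared distance, while its squared error grows at most linearly in that quantity. After the squared error is suitably exponentiated, each weighted term is at most one. The exponentiated error is also convex in the *squared* separation, which is the quantity MALOT averages. Jensen's inequality therefore applies directly to the estimator.

The general devices are classical. Exponentiating, applying Jensen's inequality and counting terms is the usual proof of the sub-Gaussian maximal inequality, commonly credited to Pisier (see Boucheron et al., 2013, Section 2.5). Bounding a softmax denominator by its largest term is equally standard (for example, Rastegar, 2026, Lemma 4.1). Our contribution is the choice of one convex function that handles the square root, the weights and both endpoints together.

**Contributions.**

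1. **A one-step recovery proof.** We prove the main theorem of Anonymous (2026) at full strength from triangle inequalities and one finite Jensen inequality. No lemma of that paper is assumed.
2. **Geometric recovery by the same argument.** We also reprove its theorem on the multi-anchor Riemannian metric, including the required curvature estimate.

Section 2 recalls the construction. Sections 3 and 4 state the two theorems with their original numbering, Section 5 compares the proofs, and Section 6 concludes. Appendix A is the complete proof of the main theorem and can be read independently of Section 3.

## 2 Optimal Transport and Multi-Anchor Comparison

The constructions in this section follow Anonymous (2026).

### 2.1 Reference Coordinates

Let $\mathcal P_2(\mathbb R^d)$ be the set of probability measures with finite second moment. The Wasserstein distance $W_2(\mu,\nu)$ is the square root of the least value of $\int\|x-y\|^2\,\mathrm d\pi$ over couplings $\pi$ of $\mu$ and $\nu$. It is a metric on $\mathcal P_2(\mathbb R^d)$ (Villani, 2009, Chapter 6). For anchors $\rho_1,\dots,\rho_K$ and a family $\mathcal D$ of targets $\mu_i$, put

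$$
W_{ij}=W_2(\mu_i,\mu_j),\qquad r_{ki}=W_2(\rho_k,\mu_i),\qquad h_i=\min_k r_{ki},\qquad h=\sup_{\mu_i\in\mathcal D}h_i .
$$

Each anchor assigns a vector $\psi_{ki}$ to each target in one of two ways.

**Brenier maps.** If $\rho_k$ is absolutely continuous and $T_{ki}$ is the optimal map from $\rho_k$ to $\mu_i$, then $\psi_{ki}=T_{ki}-\mathrm{id}\in L^2(\rho_k;\mathbb R^d)$.

**Finite plans.** If $\rho_k=\sum_a p_a\delta_{z_a}$ with all $p_a>0$, and $(P_{ab})$ is any optimal plan from $\rho_k$ to a target $\mu_i$ with finitely many atoms $x_b$, then

$$
\phi_{ki}=\Big(p_a^{-1/2}\sum_b P_{ab}(x_b-z_a)\Big)_a,\qquad
\psi_{ki}=\Big(\phi_{ki},\ \sqrt{r_{ki}^2-\|\phi_{ki}\|^2}\Big). \tag{1}
$$

Here $\phi_{ki}$ is the barycentric LOT block, and the appended coordinate is its radial completion.

### 2.2 Endpoint Weights and MALOT

Write $L_{k,ij}=\|\psi_{ki}-\psi_{kj}\|$. At temperature $\tau>0$, the weights and the MALOT dissimilarity are

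$$
\alpha_{ki}=\frac{\exp(-r_{ki}^2/\tau)}{\sum_{m=1}^K\exp(-r_{mi}^2/\tau)},\qquad
D_{ij}=\Big(\sum_{k=1}^K\frac{\alpha_{ki}+\alpha_{kj}}2\,L_{k,ij}^2\Big)^{1/2}. \tag{2}
$$

At $\tau=0$, the vector $(\alpha_{ki})_k$ is uniform on the anchors with $r_{ki}=h_i$.

## 3 Geometric Recovery from Local Weights

The companion theorem concerns an infinitesimal form of Equation (2). Let $\mathcal M\subset\mathcal P_2(\mathbb R^d)$ be a finite-dimensional smooth submanifold whose Riemannian metric $g_W$ measures Wasserstein speed, and let $U\subset\mathcal M$ be open and connected. Suppose the anchors lie in $\mathcal M$ and have smooth LOT maps $\phi_k(\mu)=T_{\rho_k\to\mu}-\mathrm{id}$. Define $r_k(\mu)$, $\alpha_k(\mu)$ and $h$ as in Section 2, with $\mathcal D=U$ and $\tau>0$. For $v\in T_\mu\mathcal M$, set

$$
g_k(v,v)=\|D\phi_k(\mu)[v]\|_{L^2(\rho_k)}^2,\qquad g_{\mathcal R}=\sum_k\alpha_k(\mu)\,g_k .
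$$

Let $d_{\mathcal R,U}$ and $d_{W,U}$ be the infimal lengths of piecewise smooth connecting paths in $U$ under $g_{\mathcal R}$ and $g_W$.

The hypotheses involve constants $r_0>0$ and $\kappa,B\ge0$ with $\kappa r_0^2\le1/4$. For each $k$, they are as follows.

- **Near the anchor.** A normal neighborhood of $\rho_k$ contains the closed normal ball of radius $r_0$ and every $\mu\in U$ with $r_k(\mu)\le r_0$. On it, $\phi_k$ is the Riemannian logarithm at $\rho_k$ followed by a fixed linear isometry. Sectional curvatures along its radial geodesics lie in $[-\kappa,\kappa]$.
- **Away from the anchor.** At points of $U$ with $r_k(\mu)>r_0$, we have $g_k\preceq(1+B)g_W$.

**Theorem 1** (Geometric recovery; Anonymous, 2026). *Let $A=\max\{4\kappa,(1+B)/r_0^2\}$, and suppose $\delta=A(h^2+\tau\log K)<1$. Then $g_{\mathcal R}$ is a Riemannian metric on $U$. For every tangent vector $v$ and every pair of distinct points of $U$,*

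$$
|g_{\mathcal R}(v,v)-g_W(v,v)|\le\delta\,g_W(v,v),\qquad
\Big|\frac{d_{\mathcal R,U}}{d_{W,U}}-1\Big|\le\frac{\delta}{1+\sqrt{1-\delta}} . \tag{3}
$$

The factor $4$ is the value of the universal constant $C_0$ in the original proof. Each anchor distorts the squared length of a unit vector by at most $Ar_k^2$. Exponentiating this distortion at scale $A\tau$ cancels the anchor's weight, and convexity transfers the bound to $g_{\mathcal R}$. Appendix B supplies the details.

## 4 Wasserstein Recovery from One Convex Function

### 4.1 The Finite-Anchor Guarantee

The main theorem needs none of the hypotheses of Section 3.

**Theorem 2** (MALOT recovery; Anonymous, 2026). *For either construction in Section 2.1, every $K\ge1$ and every $\tau\ge0$,*

$$
|D_{ij}-W_{ij}|\le2\sqrt{\frac{h_i^2+h_j^2}{2}+\tau\log K},\qquad
\sup_{\mu_i,\mu_j\in\mathcal D}|D_{ij}-W_{ij}|\le2\sqrt{h^2+\tau\log K}. \tag{4}
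$$

The proof comes from solving the first inequality for $K$. For $\tau>0$, that inequality reads

$$
\Phi\Big(D_{ij}^2,\frac{h_i^2+h_j^2}2\Big)\le K,\qquad\text{where}\qquad
\Phi(t,s)=\exp\frac{(\sqrt t-W_{ij})^2-4s}{4\tau}. \tag{5}
$$

The function $\Phi$ is convex. Its argument in Equation (5) is the mean of the $2K$ points $(L_{k,ij}^2,h_i^2)$ and $(L_{k,ij}^2,h_j^2)$, with masses $\alpha_{ki}/2$ and $\alpha_{kj}/2$. At each point, the mass times the value of $\Phi$ is at most $1/2$, so Jensen's inequality gives the bound $K$. Appendix A verifies each of these statements.

### 4.2 Scope of the Argument

Transport enters only through $\|\psi_{ki}\|=r_{ki}$, so the proof applies in any metric space with normed-space features satisfying this identity. The weights enter only as probability vectors obeying the upper bound in Equation (6). For instance, each endpoint may restrict its softmax to its $m$ nearest anchors. At most $2m$ terms then remain, and $\log m$ replaces $\log K$.

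Anonymous (2026, Appendix A.2) also gives a computable certificate, which is separate from the theorem. It follows from Equation (7) and Jensen's inequality for $t\mapsto(\sqrt t-W_{ij})^2$, without the exponential:

$$
(D_{ij}-W_{ij})^2\le4\sum_k\frac{\alpha_{ki}+\alpha_{kj}}2\min\{r_{ki}^2,r_{kj}^2\}.
$$

## 5 Comparison of the Proofs

Table 1 lists the steps of the two proofs of Theorem 2 at positive temperature. The first three rows concern a single anchor or a single weight and differ little. The simplification lies in the last four rows, which turn these facts into a statement about MALOT.

Table 1: Steps in the proof of Theorem 2. Here $Z$ is the softmax denominator and $H$ is Shannon entropy.

| Purpose | Anonymous (2026, Appendices A.1–A.2) | Appendix A |
|---|---|---|
| Validate radial completion | Variance decomposition | Cauchy–Schwarz |
| Bound one anchor's error | Triangle inequalities | Same |
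| Use the nearest anchor | $Z\ge\exp(-h_i^2/\tau)$ | Same |
| Pass to the weighted average | Reverse triangle inequality in $\mathbb R^K$ | Jensen for $\Phi$, which ends the proof |
| Separate the endpoints | Split a weighted sum of minima into two mean costs | No further step |
| Evaluate each mean cost | $\sum_k\alpha_{ki}r_{ki}^2=-\tau\log Z+\tau H$ | Not needed |
| Produce $\log K$ | $H\le\log K$ | Not needed |

The original proof is already elementary, and the reduction does not rely on a stronger tool. Finite Jensen is the definition of convexity applied repeatedly. It is also the usual way to prove $H\le\log K$, which is only one of the four steps it replaces here. The convexity of $\Phi$ follows from expanding a square.

## 6 Conclusion

The MALOT recovery bound says that a weighted mean lies in a sublevel set of a convex function. The endpoint weights cancel that function term by term, so the bound follows without estimating a mean reference cost or an entropy. This proves the discrete and geometric guarantees under their original hypotheses and with their original constants.

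## AI Use Statement

An AI system developed the proofs and wrote this paper. The arguments have not been checked in a proof assistant.

## Reproducibility Statement

Appendix A proves Theorem 2, and Appendix B proves Theorem 1. No result depends on data or computation.

## A Proof of Theorem 2

Two facts are read off from the definitions. First, $\|\psi_{ki}\|=r_{ki}$. For a Brenier map this is optimality. For a finite plan it is built into Equation (1), whose square root is real because Cauchy–Schwarz and $\sum_bP_{ab}=p_a$ give $\|\phi_{ki}\|^2\le\sum_{a,b}P_{ab}\|x_b-z_a\|^2=r_{ki}^2$. Second, for $\tau>0$ the denominator in Equation (2) contains the term $\exp(-h_i^2/\tau)$, so

$$
\alpha_{ki}\le\exp\frac{h_i^2-r_{ki}^2}{\tau}. \tag{6}
$$

Fix $i,j$, and abbreviate $W=W_{ij}$ and $L_k=L_{k,ij}$. By the triangle inequalities for the norm and for $W_2$, both $L_k$ and $W$ are within $r_{ki}$ of $r_{kj}$. Hence

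$$
|L_k-W|\le2r_{ki},\qquad\text{and symmetrically}\qquad|L_k-W|\le2r_{kj}. \tag{7}
$$

The function

$$
\Phi(t,s)=\exp\frac{(\sqrt t-W)^2-4s}{4\tau}=\exp\frac{t-2W\sqrt t+W^2-4s}{4\tau}
$$

is convex on $[0,\infty)\times\mathbb R$, because $-2W\sqrt t$ is convex, the rest of the exponent is affine, and $\exp$ is convex and increasing. By Equations (6) and (7), each of the $2K$ products in the sum below is at most one. Jensen's inequality therefore gives

$$
\Phi\Big(D_{ij}^2,\frac{h_i^2+h_j^2}2\Big)
\le\frac12\sum_{k=1}^K\Big[\alpha_{ki}\,\Phi(L_k^2,h_i^2)+\alpha_{kj}\,\Phi(L_k^2,h_j^2)\Big]\le K .
$$

Taking logarithms yields the first bound in Equation (4), and $h_i,h_j\le h$ yields the second. The zero-temperature weights satisfy Equation (6) for every $\tau>0$. Their dissimilarity thus obeys Equation (4) for every $\tau>0$, and hence for $\tau=0$. □

## B Local Geometry and Its Weighted Average

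### B.1 Distortion of One Anchor

The following estimate is a classical Jacobi-field bound combined with the hypothesis on distant anchors. Anonymous (2026, Appendices B.2–B.3) obtains it from an operator-valued integral equation and the singular values of an inverse. We apply the mean value inequality to a single field.

We use one standard fact (Lee, 2018, Chapter 10). Along $\gamma(t)=\operatorname{Exp}_\rho(tz)$, the field $J(t)=\partial_s|_{s=0}\operatorname{Exp}_\rho(t(z+su))$ satisfies $J''+R(J,\dot\gamma)\dot\gamma=0$, $J(0)=0$ and $J'(0)=u$. Here $R$ is the curvature tensor and primes denote covariant derivatives.

**Lemma 1** (One-anchor distortion). *Under the hypotheses of Section 3, every $\mu\in U$ and every $g_W$-unit vector $v\in T_\mu\mathcal M$ satisfy $|g_k(v,v)-1|\le A\,r_k(\mu)^2$.*

*Proof.* Put $r=r_k(\mu)$. If $r>r_0$, then $0\le g_k(v,v)\le1+B$, so $|g_k(v,v)-1|\le1+B\le Ar^2$.

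If $r\le r_0$, take $z=\operatorname{Log}_{\rho_k}(\mu)$ and $u=D\operatorname{Log}_{\rho_k}(\mu)[v]$. Then $|z|=\|\phi_k(\mu)\|=r$, $g_k(v,v)=|u|^2$ and $J(1)=v$. Express $J$ in a parallel orthonormal frame, and set $a=\kappa r^2\le1/4$ and $N=\max_{[0,1]}|J'|$. Since $J(0)=0$, we have $|J|\le N$ on $[0,1]$. The operator $R(\cdot,\dot\gamma)\dot\gamma$ is self-adjoint, and its quadratic form is at most $a$ in absolute value on unit vectors. Thus $|J''|\le aN$.

Any two values of $J'$ therefore differ by at most $aN$. As $v=\int_0^1J'(t)\,\mathrm dt$, it follows that $|J'(t)-v|\le aN$ for all $t$. This gives $N\le1+aN$, so $N\le4/3$. Taking $t=0$,

$$
\big||u|^2-1\big|\le|u-v|\,|u+v|\le aN\cdot2N\le4a\le Ar^2 .\qquad\square
$$

### B.2 Proof of Theorem 1

Fix $\mu\in U$ and a unit vector $v\in T_\mu\mathcal M$. The function $\Psi(t)=\exp\{(|t-1|/A-h^2)/\tau\}$ is convex. Lemma 1 and Equation (6), with $\min_kr_k(\mu)\le h$, give $\alpha_k(\mu)\,\Psi(g_k(v,v))\le1$. By Jensen's inequality,

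$$
\Psi\big(g_{\mathcal R}(v,v)\big)\le\sum_k\alpha_k(\mu)\,\Psi\big(g_k(v,v)\big)\le K .
$$

Equivalently, $|g_{\mathcal R}(v,v)-1|\le\delta$, and homogeneity gives the first bound in Equation (3).

The weights are smooth because $r_k^2=\|\phi_k\|^2$ is smooth. Hence $g_{\mathcal R}$ is smooth, and it is positive definite because $\delta<1$. The $g_{\mathcal R}$-length of any path in $U$ lies between $\sqrt{1-\delta}$ and $\sqrt{1+\delta}$ times its $g_W$-length, and the same holds for the infima. The second bound follows from

$$
\sqrt{1+\delta}-1\le1-\sqrt{1-\delta}=\frac{\delta}{1+\sqrt{1-\delta}} .\qquad\square
$$
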